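\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{\LARGE \bf A Two-Point Convergence Proof for Differentially Private Multi-Agent Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Hale and Egerstedt for the noisy, Tikhonov-regularized projection method used in private multi-agent optimization. The standard argument follows the moving solutions of the regularized problems. Here the iterates are compared with two points that never move: the least-norm solution and a single regularized solution. When the two comparisons are added, the one uncontrolled term cancels and mean-square convergence follows. This argument needs no Lipschitz constant, no bound on the motion of the regularized solutions, and no convergence theorem for random sequences. It also shows that the usual slow-variation condition can be omitted when the regularization is non-increasing. The theorem's probability estimate is derived from the same one-step inequality, with its original constants.
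\end{abstract}

\section{Introduction}
Teams of agents that optimize together, such as households on a power grid, may be unwilling to reveal their states. Hale and Egerstedt \cite{hale} treat this situation by passing all messages through a cloud computer, which adds noise to make them differentially private. The resulting dynamics are the regularized projection method of Bakushinskii and Polyak \cite{bakushinskii}, in the noisy form stated in \cite{poljak}. The main result of \cite{hale}, Theorem~3 there, says that the iterates converge in mean square to the least-norm solution. It also bounds the probability that they stay near the solutions $\xi_k$ of the regularized problems.

The established way to prove such results is to track $\xi_k$. One shows that each step contracts toward $\xi_k$, bounds the drift $\|\xi_k-\xi_{k-1}\|$, checks that the contraction outweighs drift and noise, applies a lemma on random recursions, and finally invokes the theorem that $\xi_k$ tends to the least-norm solution. This is the route of \cite{hale} and of the related works \cite{koshal,yousefian,iusem}. Recent analyses apply a similar scheme to a regularized residual \cite{chen}, or compare the noisy dynamics with noise-free dynamics that are studied separately \cite{kim,garrido}.

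In this paper mean-square convergence is proved without tracking. Let $z_0$ be the least-norm solution, and fix one regularized solution $y$, with parameter $\beta$. With $z(k)$ the iterate and $\alpha_k$ the regularization parameter at time $k$, the proof consists of estimating the increment of
\begin{equation*}
V_k=\E\|z(k)-z_0\|^2+\frac{\alpha_{k-1}}{\beta}\,\E\|z(k)-y\|^2 .
\end{equation*}
The two summands contribute $\E\|z(k)\|^2$ with opposite signs, and what remains is a scalar linear recursion. The probability estimate is itself a statement about $\xi_k$, and its constants come from the classical contraction and drift bounds. We derive those bounds in a few lines for that purpose only, and claim no new idea there.

Several earlier results are close to this one. Freezing one regularized point while the iteration count grows is a known device for Halpern's fixed-point iteration \cite{shioji}, where it is combined with a separate argument on successive iterates. For noise-free flows in continuous time, Cominetti, Peypouquet, and Sorin \cite{cominetti} showed that slow variation of the regularization can be replaced by bounded variation, and that it cannot simply be dropped. Ryu, Yuan, and Yin \cite{ryu} proved mean-square convergence without smoothness for unconstrained saddle-point problems and certain power-law step-sizes. The contribution here is the function $V_k$ and the cancellation it produces, which we have not seen used before.

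Section~II describes the problem and the algorithm. Section~III contains the whole convergence proof. Section~IV uses an example to explain two points in the statement of the theorem, and Section~V closes the paper.

\section{Problem Formulation}
We first recall the variational inequality to be solved and then the noisy iteration that solves it. All norms are Euclidean unless marked otherwise.

\subsection{The Variational Inequality}
For a map $F:Z\to\R^d$, let $SOL(Z,F)$ be the set of $y\in Z$ such that
\begin{equation}\label{eq:vi}
\langle F(y),z-y\rangle\geq 0\quad\text{for all } z\in Z .
\end{equation}
We seek a point of $SOL(Z,G)$ under the following assumption.

\begin{assumption}\label{as:map}
The set $Z\subset\R^d$ is non-empty, compact, and convex. The map $G:Z\to\R^d$ is continuous and monotone, i.e., $\langle G(z)-G(y),z-y\rangle\geq0$ for all $y,z\in Z$. \hfill$\triangle$
\end{assumption}

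In \cite{hale} the agents minimize $f(x)$ over a compact convex set $X$ subject to $g(x)\leq0$, where $f$ and $g$ are convex with Lipschitz derivatives. Slater's condition confines the optimal multipliers to a compact convex set $\mathbb{M}\subset\R^m_+$, and one takes
\begin{equation*}
Z=X\times\mathbb{M},\qquad G(x,\mu)=\big(f_x(x)+g_x(x)^T\mu,\;-g(x)\big).
\end{equation*}
This map is Lipschitz on $Z$, and it is monotone because the Lagrangian is convex in $x$ and linear in $\mu$. Thus Assumptions~1--4 of \cite{hale} imply Assumption~\ref{as:map}.

Only textbook facts about \eqref{eq:vi} are needed \cite[Chapters 1, 2]{facchinei}. The projection $\Pi_Z$ is non-expansive, and for any $\gamma>0$,
\begin{equation}\label{eq:fixed}
y\in SOL(Z,F)\iff y=\Pi_Z[y-\gamma F(y)].
\end{equation}
Under Assumption~\ref{as:map}, the set $SOL(Z,G+\beta I)$ is non-empty, compact, and convex for $\beta\geq0$, and is a single point for $\beta>0$. We write $z_0$ for the least-norm point of $SOL(Z,G)$.

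\subsection{The Noisy Iteration}
Fix deterministic step-sizes $\gamma_k>0$ and regularization parameters $\alpha_k>0$.

\begin{algorithm}\label{alg:main}
Starting from $z(0)\in Z$, set
\begin{equation*}
z(k+1)=\Pi_Z\big[z(k)-\gamma_k\big(G(z(k))+\alpha_kz(k)+w(k)\big)\big]
\end{equation*}
for $k=0,1,2,\ldots$ \hfill$\lozenge$
\end{algorithm}

Let $\E_k$ denote expectation conditioned on $z(0),w(0),\ldots,w(k-1)$.

\begin{assumption}\label{as:noise}
The noise satisfies $\E_k[w(k)]=0$ for all $k$, and $\sup_k\E\|w(k)\|^2<\infty$. \hfill$\triangle$
\end{assumption}

The privacy noise in \cite{hale} is $w(k)=(w_x(k)^T\mu(k),w_g(k))$. The entries of $w_x(k)$ and $w_g(k)$ are drawn independently at each step from fixed, centered Laplace or Gaussian distributions. Since $\mu(k)$ is bounded and determined by the past, Assumption~\ref{as:noise} holds for both mechanisms.

Throughout, $\xi_k$ is the point of $SOL(Z,G+\alpha_kI)$, the number $M_\xi$ is any upper bound on $\sup_k\|\xi_k\|$, and $t_k:=\gamma_k\alpha_k$.

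\section{Convergence of the Private Iteration}

\subsection{Main Result}
We begin by measuring one step of Algorithm~\ref{alg:main} against a solution at an arbitrary level of regularization.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:map} and \ref{as:noise} hold, let $\beta\geq0$, and let $y\in SOL(Z,G+\beta I)$. Writing $z=z(k)$ and $h=G(z)-G(y)+\alpha_kz-\beta y$, we have
\begin{equation*}
\E_k\|z(k+1)-y\|^2\leq\|z-y\|^2-2\gamma_k\langle\alpha_kz-\beta y,\,z-y\rangle+\gamma_k^2\big(\|h\|^2+\E_k\|w(k)\|^2\big).
\end{equation*}
\end{lemma}

\emph{Proof:} By \eqref{eq:fixed} and non-expansiveness, $\|z(k+1)-y\|\leq\|z-y-\gamma_kh-\gamma_kw(k)\|$. Square this and apply $\E_k$, which removes the terms linear in $w(k)$. Then discard the term $-2\gamma_k\langle G(z)-G(y),z-y\rangle\leq0$. \hfill$\blacksquare$

The theorem in \cite{hale} assumes conditions 1--3 below together with
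\begin{equation}\label{eq:slow}
\frac{\alpha_{k-1}-\alpha_k}{\gamma_k\alpha_k^2}\to0 .
\end{equation}
Multiplying by $-\alpha_k$ shows that \eqref{eq:slow} implies condition 4.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:map} and \ref{as:noise} hold, and suppose that
\begin{enumerate}
\item $\sum_k\gamma_k\alpha_k=\infty$,
\item $\gamma_k/\alpha_k\to0$,
\item $\alpha_k\to0$,
\item $\limsup_k\,(\alpha_k-\alpha_{k-1})/(\gamma_k\alpha_k)\leq0$.
\end{enumerate}

(a) The iterates of Algorithm~\ref{alg:main} satisfy $\E\|z(k)-z_0\|^2\to0$.

(b) Suppose also that $G$ is Lipschitz with constant $L_G$, and for $k\geq1$ put
\begin{align*}
\theta_k&:=1-2t_k+\gamma_k^2(L_G+\alpha_k)^2,\\
\sigma_k&:=\theta_kM_\xi^2\left(\frac{\alpha_{k-1}-\alpha_k}{\alpha_k}\right)^2\frac{1+t_k}{t_k}+\gamma_k^2\,\E\|w(k)\|^2 .
\end{align*}
There is an $M\geq1$ with $\theta_j(1+t_j)\leq1$ for all $j\geq M$. If $(\sigma_k)$ is summable, then for any such $M$, all $k\geq M$, and all $\epsilon>0$,
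\begin{equation}\label{eq:estimate}
\P\big(\|z(j)-\xi_{j-1}\|^2\leq\epsilon\text{ for all }j\geq k\big)\geq1-\frac1\epsilon\Big(\E\|z(k)-\xi_{k-1}\|^2+\sum_{j=k}^\infty\sigma_j\Big).
\end{equation}
\end{theorem}

\emph{Proof of (a):} Conditions 2 and 3 give $t_k\to0$ and $\gamma_k^2=o(t_k)$. Fix $\eta>0$. By compactness, a subsequence of $(\xi_k)$ converges. Passing to the limit in \eqref{eq:vi} shows that its limit lies in $SOL(Z,G)$, and so has norm at least $\|z_0\|$. We can therefore fix one index $i$ such that $y:=\xi_i$ satisfies
\begin{equation*}
\|z_0\|^2-\|y\|^2\leq\eta .
\end{equation*}
Put $\beta:=\alpha_i$ and define the bounded, non-negative sequences
\begin{equation*}
a_k:=\E\|z(k)-z_0\|^2,\qquad b_k:=\beta^{-1}\,\E\|z(k)-y\|^2 .
\end{equation*}

Apply Lemma~\ref{lem:step} to the pairs $(z_0,0)$ and $(y,\beta)$, take expectations, and use, respectively,
\begin{equation*}
2\langle z,z-z_0\rangle=\|z-z_0\|^2+\|z\|^2-\|z_0\|^2,\qquad 2\langle y,z-y\rangle\leq\|z\|^2-\|y\|^2 .
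\end{equation*}
Because $z(k)$, $h$, and $\E\|w(k)\|^2$ are bounded uniformly in $k$, and $\beta$ is fixed, we obtain
\begin{align}
a_{k+1}-a_k&\leq t_k\big(\|z_0\|^2-\E\|z(k)\|^2-a_k\big)+O(\gamma_k^2),\label{eq:a}\\
b_{k+1}-b_k&\leq\gamma_k\big(\E\|z(k)\|^2-\|y\|^2\big)+O(t_k+\gamma_k^2).\label{eq:b}
\end{align}
Add $\alpha_k$ times \eqref{eq:b} to \eqref{eq:a}. The terms $\E\|z(k)\|^2$ cancel, so $V_k:=a_k+\alpha_{k-1}b_k$ satisfies
\begin{equation*}
V_{k+1}-V_k\leq t_k(\eta-a_k)+(\alpha_k-\alpha_{k-1})b_k+o(t_k).
\end{equation*}
By condition 4 the middle term is at most $o(t_k)$, and by condition 3 we have $a_k=V_k+o(1)$. Hence, for all large $k$, we have $t_k<1$ and
\begin{equation*}
V_{k+1}-2\eta\leq(1-t_k)(V_k-2\eta).
\end{equation*}
The products of the factors $1-t_k$ tend to zero by condition 1, so $\limsup a_k\leq\limsup V_k\leq2\eta$. As $\eta$ was arbitrary, $a_k\to0$. \hfill$\blacksquare$

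\emph{Proof of (b):} The index $M$ exists because $\theta_j(1+t_j)=1-t_j+o(t_j)$. Note also that $\theta_j\geq(1-t_j)^2\geq0$. Put $v_j:=\|z(j)-\xi_{j-1}\|^2$ and $d_j:=\|\xi_j-\xi_{j-1}\|$. Add the inequalities \eqref{eq:vi} for $\xi_j$ and $\xi_{j-1}$, each tested at the other point. By monotonicity,
\begin{equation*}
\alpha_jd_j^2\leq(\alpha_{j-1}-\alpha_j)\langle\xi_{j-1},\xi_j-\xi_{j-1}\rangle,
\qquad\text{so}\qquad d_j\leq M_\xi\frac{|\alpha_{j-1}-\alpha_j|}{\alpha_j}.
\end{equation*}
For $j\geq M$, Lemma~\ref{lem:step} for the pair $(\xi_j,\alpha_j)$ and the Cauchy--Schwarz bound $\|z(j)-\xi_j\|^2\leq(1+t_j)(v_j+d_j^2/t_j)$ give
\begin{align*}
\E_j[v_{j+1}]&\leq\theta_j\|z(j)-\xi_j\|^2+\gamma_j^2\,\E_j\|w(j)\|^2\\
&\leq v_j+\theta_jd_j^2\,\frac{1+t_j}{t_j}+\gamma_j^2\,\E_j\|w(j)\|^2 .
\end{align*}
The last two terms are non-negative, and their sum has mean at most $\sigma_j$.

We finish with the stopping argument of Ville and Doob. Let $T$ be the first $j\geq k$ with $v_j>\epsilon$, and let $T=\infty$ if there is none. The event $\{T>j\}$ is determined by $z(k),\ldots,z(j)$, so for $n\geq k$,
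\begin{equation*}
\epsilon\,\P(T\leq n)\leq\E[v_{\min(T,n)}]=\E[v_k]+\sum_{j=k}^{n-1}\E\big[(v_{j+1}-v_j)\mathbf{1}_{\{T>j\}}\big]\leq\E[v_k]+\sum_{j=k}^{\infty}\sigma_j .
\end{equation*}
Letting $n\to\infty$ yields \eqref{eq:estimate}. \hfill$\blacksquare$

Expanding the square in $\theta_k$ shows that $\sigma_k$ is exactly the sequence in \cite[Theorem 3]{hale}. Two points left implicit in that statement are explicit here. First, the noise has zero mean \emph{given the past}, which the proof in \cite{hale} needs in order to remove cross terms. Second, \eqref{eq:estimate} is asserted for $k\geq M$. The proof in \cite{hale} also works only beyond an index after which $\theta_j(1+t_j)\leq1$. Section~IV shows that the statement is false if either point is omitted.

\subsection{Admissible Step-Sizes}
Condition 4 holds for every non-increasing sequence $(\alpha_k)$, however abruptly it drops. In particular, Theorem~\ref{thm:main}(a) covers
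\begin{equation*}
\alpha_k=\bar\alpha(k+1)^{-c_1},\qquad\gamma_k=\bar\gamma(k+1)^{-c_2},\qquad0<c_1<c_2,\quad c_1+c_2\leq1,
\end{equation*}
for all $\bar\alpha,\bar\gamma>0$. The boundary case $c_1+c_2=1$ is excluded by \eqref{eq:slow}, whose left-hand side then tends to $c_1/(\bar\alpha\bar\gamma)$. This case contains the exponents $(c_1,c_2)=(1/4,3/4)$, for which \cite{kim} obtains a rate on the residual.

\section{Example Problem}
Take one agent with $X=[-1,1]$, $f(x)=x^2/2$, and $g\equiv-1$. The construction of \cite{hale} with Slater point $0$ gives $\mathbb{M}=\{0\}$. We may therefore identify $Z$ with $[-1,1]$ and $G$ with the identity map. Then $z_0=\xi_k=0$ for all $k$, and we may take $M_\xi=0$.

Suppose first that one fair random sign $s$ is drawn and that $w(k)=s/2$ for all $k$. This noise is bounded and has zero unconditional mean. For each value of $s$, the noise-free case of Theorem~\ref{thm:main}(a), applied to $G+s/2$, gives $z(k)\to-s/2\neq z_0$. Zero unconditional mean is thus insufficient for convergence.

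Suppose next that $w\equiv0$, so that every $\sigma_k$ vanishes. The step-size conditions place no restriction on finitely many terms, so take $\alpha_0=\alpha_1=1$ and $\gamma_0=\gamma_1=3/2$. From $z(0)=1/4$ we get $z(1)=-1/2$ and $z(2)=1$. With $k=1$ and $\epsilon=1/2$, the left-hand side of \eqref{eq:estimate} is $0$ and the right-hand side is $1/2$. The estimate can therefore fail for $k<M$.

\section{Conclusion}
Mean-square convergence of the private iteration of \cite{hale} was obtained by writing one elementary inequality at two fixed reference points and adding the results. The argument requires only continuity of the monotone map and a one-sided condition on the increments of the regularization. The same inequality, written at the current regularized solution, gave the probability estimate with unchanged constants.

\begin{thebibliography}{99}

\bibitem{hale}
M.~T. Hale and M.~Egerstedt, ``Cloud-enabled differentially private multi-agent optimization with constraints,'' arXiv:1507.04371, 2015.

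\bibitem{bakushinskii}
A.~B. Bakushinskii and B.~T. Polyak, ``On the solution of variational inequalities,'' \emph{Soviet Math. Dokl.}, vol.~15, pp.~1705--1710, 1974.

\bibitem{poljak}
B.~T. Poljak, ``Nonlinear programming methods in the presence of noise,'' \emph{Math. Program.}, vol.~14, pp.~87--97, 1978.

\bibitem{koshal}
J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Regularized iterative stochastic approximation methods for stochastic variational inequality problems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~3, pp.~594--609, 2013.

\bibitem{yousefian}
F.~Yousefian, A.~Nedi\'c, and U.~V. Shanbhag, ``On smoothing, regularization, and averaging in stochastic approximation methods for stochastic variational inequality problems,'' \emph{Math. Program.}, vol.~165, pp.~391--431, 2017.

\bibitem{iusem}
A.~Iusem, A.~Jofr\'e, and P.~Thompson, ``Incremental constraint projection methods for monotone stochastic variational inequalities,'' arXiv:1703.00272, 2017.

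\bibitem{chen}
Z.~Chen, ``A unifying view of anchoring via operator-side Tikhonov regularization,'' arXiv:2605.30905, 2026.

\bibitem{kim}
J.-H. Kim and A.~Alacaoglu, ``Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities,'' arXiv:2609.15257, 2026.

\bibitem{garrido}
J.~G. Garrido, P.~P\'erez-Aros, and M.~Staudigl, ``Stochastic differential inclusions driven by maximal monotone operators with empty interiors,'' arXiv:2602.23145, 2026.

\bibitem{shioji}
N.~Shioji and W.~Takahashi, ``Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~125, pp.~3641--3645, 1997.

\bibitem{cominetti}
R.~Cominetti, J.~Peypouquet, and S.~Sorin, ``Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization,'' \emph{J. Differential Equations}, vol.~245, pp.~3753--3763, 2008.

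\bibitem{ryu}
E.~K. Ryu, K.~Yuan, and W.~Yin, ``ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems,'' arXiv:1905.10899, 2019.

\bibitem{facchinei}
F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. New York: Springer, 2003.

\end{thebibliography}

\end{document}
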